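# Fault-tolerant Reduce in cube-root time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the latency of deterministic reduce among $n$ processes of which up to $f$ crash. Rounds are synchronous, and each process sends one small message and executes one receive per round. A receive selects by tag and accepts any sender. Local computation and messages that are never received are not charged. For $n\ge f^5$ the optimal latency is $\Theta(\log n+f^{1/3})$. For $f\le(1-\varepsilon)n$, with $\varepsilon>0$ fixed, the same bound holds up to a factor $O(\log^7 f)$. In the same model, broadcast needs more than $f$ rounds whenever $f\le n-2$.

## 1 Introduction

In a *reduce* operation every process contributes a value, and one process, the *root*, obtains the combination of all values. In a *broadcast* a value travels the other way. Without failures the two operations mirror each other, and a tree implements either one in $O(\log n)$ rounds.

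A failed process cuts its subtree off. Küttler and Härtig [1] protect reduce against $f$ failures by *up-correction*: groups of $f+1$ processes first exchange their values, which then travel to the root through $f+1$ disjoint subtrees. Their concern is small messages, for which latency is the cost that matters. The exchange takes $f$ sends at every member of a full group, so the latency is $\Theta(f+\log n)$.

For broadcast a term linear in $f$ is unavoidable, because the first $f$ processes addressed by the root may fail. It is natural to expect the same of reduce. This paper shows that the right term is instead the *cube root* of $f$. In the model of Section 3, with one send and one any-source receive per process and round, the results are as follows.

- Every deterministic algorithm needs $\Omega(\log n+f^{1/3})$ rounds, even with messages of unlimited size (Theorem 12).
- If $n\ge f^5$, an explicit algorithm with small messages takes $O(\log n+f^{1/3})$ rounds (Theorem 5).
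- If $f\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, then $O(\log n+f^{1/3}\log^7f)$ rounds suffice (Theorem 10). This algorithm is deterministic too, but it uses fixed tables whose existence is shown probabilistically.
- Some restriction on $f$ is needed: for $f\ge n-2$ the optimum is $\Theta(\sqrt n)$ (Theorem 12).

The algorithms keep the semantics of [1]. Failures may occur at any time, and every surviving value is counted exactly once.

The exponent arises as follows. In $k$ rounds a process can address $k$ others. It is cut off if they all fail, so about $f/k$ processes can be cut off. Such a process can still *receive*. The rest of the system sees whose recipients have failed, and introduces these processes to one another. They perform up-correction among themselves in groups of size $k$, and the root receives one message from each of the $f/k^2$ groups. The two costs balance at $k^3=f$. The main difficulty is that agreeing on the groups would take about $f$ rounds. The algorithms therefore have to count exactly while the processes hold different views of the groups.

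## 2 Related work

Correction was developed for broadcast in Corrected Gossip [2] and Corrected Trees [3], and carried over to reduce in [1]. Both algorithms below use up-correction, and the servers of Section 4 are modelled on the $f+1$ subtrees of [1]. Here, however, up-correction groups are also formed during the operation, in response to failures.

Chlebus, Kowalski and Olkowski [4] study crashes in a single-port model in which the receiver chooses the sender. They prove that consensus, gossip and checkpointing need $\Omega(f+\log n)$ rounds there. Reduce also needs a linear term with such receives (Theorem 13). The root in [1], however, accepts a message from any child, as MPI permits, and leaves the remaining messages unread. This is the setting adopted here.

Hajiaghayi, Kowalski and Olkowski [5] solve fuzzy counting, a relative of reduce, in polylogarithmic time with polylogarithmic *amortized* communication. Their model does not limit the messages of an individual process in a round. Chen, Yu, Zhao and Gibbons [6] study the communication cost of fault-tolerant sums in general networks. I know of no earlier latency bound of the form $O(\log n)+o(f)$.

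Section 5 uses several known tools. These are randomly chosen committees [7], the pruning of expanders [8], local probing [9, 4], and task schedules given by permutations [10, 11]. The forms needed are proved below.

## 3 Failures and latency

The processes are numbered $0,\dots,n-1$, and $0$ is the root. At most $f$ of them fail, where $1\le f\le n-1$ is known. A process may fail between any two operations and does nothing afterwards. The network is reliable, and there is no failure detector.

All processes start together and work in synchronous rounds. In a round a process may first send one message and then execute one receive. A message holds a tag of $O(\log n)$ bits, at most one operand of the reduction, and $O(\log n)$ further bits. It is available in the round in which it is sent.

A receive names a tag. It returns the oldest unread message with this tag, with ties broken by sender number, or reports that there is none. The algorithms remain correct whichever matching message is returned. They keep their stages apart by tags, and select a particular sender by including its number in the tag.

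The *latency* is the worst-case number of rounds until all non-failed processes are done. Local computation is free. Messages that are never received cost the recipient nothing. Theorem 13 shows that every algorithm with latency below $f/3$ leaves such messages in some run. No upper bound is claimed for networks that charge the recipient for every arrival.

## 4 Reduce

Throughout this section, $n\ge f^5$ and $k=\lceil f^{1/3}\rceil$.

### 4.1 Semantics

Process $u$ has an input $x_u$. The reduction function is associative and commutative and is written as a sum. A neutral element $0$ is adjoined if necessary. Neither inverses nor idempotence are assumed.

**Definition.** A *valid sum* for a set $X$ of processes is a value $\sum_{u\in Y}x_u$, where $Y\subseteq X$ contains all non-failed members of $X$.

Valid sums for disjoint sets add up to a valid sum for their union. An algorithm implements reduce if every non-failed process finishes, and a non-failed root delivers a valid sum for all processes. With a common start, these are the semantics of [1, Section 4.1]. The root adds $x_0$ last, so only the processes $1,\dots,n-1$ need attention.

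### 4.2 Servers

The processes $1,\dots,n-1$ are cut into *blocks* of consecutive numbers, with sizes between $f+1$ and $2f+1$. For $j=1,\dots,f+1$, *server* $j$ consists of the $j$-th process of every block. Each server has $\Omega(f^4)$ members. At least one server is *intact*, meaning that none of its members fails.

A server acts as a parallel computer that stops when it is damaged. This is enforced by a *check* on a binary tree of its members. Each member signals its parent if it has heard from all its children. If the top member has heard from all its children, it sends a confirmation down the tree. A member without confirmation stops working for the server. A check takes $O(\log n)$ rounds. If any member is confirmed, all members have done all earlier work of the server.

A *step* of a server has six parts of fixed duration: receive, compute, check, send, check, seal. A *seal* is a message that names the server and tells a recipient that all data of the step have been sent. The data can then be read under tags that contain the name of the server. Servers use data from other servers only if they are sealed.

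Two facts follow. Whatever a server sends was computed correctly from what it received. Moreover, a server that sends anything in a step has completed all earlier steps. Statements about the data of a server always refer to data that passed a check. A server *survives* if it sends a message in its last step.

### 4.3 Failure information

First, every block runs an ordinary tree reduce and broadcast, in which a process stays silent if an expected message is missing. Each member obtains the complete sum of its block, or nothing. Let $Z_j$ be the set of blocks whose member in server $j$ obtains nothing. Each of these blocks contains a failed process.

**Step 1.** Server $j$ sends $Z_j$ to all servers.

**Step 2.** Let $H_j$ be the union of the lists that server $j$ has received, including its own. Then $|H_j|\le f$. The server numbers the processes in the blocks of $Z_j$ in increasing order, and sends the *address* $(j,t)$ to the $t$-th of them.

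Each of the $(f+1)f(2f+1)$ possible addresses owns $k$ *relay trees*. These are binary trees of $f+1$ non-root processes each, and all relay trees are disjoint. Every process receives one address, from any server, if there is one. It sends its input to the tops of the $k$ trees of that address. The top of each tree broadcasts down the tree either the value it received or the word "silence". The $j$-th node of the tree forwards this report to server $j$.

**Step 3.** Server $j$ tries to make a *token* for every process $u$ in a block of $Z_j$. From the lists $Z_i$ it has received, it computes all addresses that these lists assign to $u$.

- If a tree of one of these addresses reports a value, that value is the token.
- Otherwise, if each of these addresses has a tree that reports silence, the token is $0$.
- Otherwise there is no token.

The *record* $R_j^1$ consists of these tokens and the sums of the blocks in $H_j\setminus Z_j$. For this record, and the later records $R_j^2$ and $R_j^3$, define
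$$W_j^r=\{u\text{ in a block of }Z_j:\ R_j^r\text{ has neither a token for }u\text{ nor the sum of its block}\}.$$
Let $V_j^1=W_j^1$. The triple $(R_j^r,W_j^r,V_j^r)$ is the *state of level $r$*. The server sends its state of level 1 to all servers.

**Step 4.** Server $j$ forms $R_j^2$ and $V_j^2$ as the unions of the $R_i^1$ and of the $V_i^1$ that it has received, including its own. One token per process is kept. It sends its state of level 2 to all servers.

**Step 5.** Server $j$ forms its state of level 3 in the same way. It then sends the lists and the table described next.

### 4.4 Algorithm

For $u\in W_i^r$, let $N_i^r(u)$ be the set of those $w\in W_i^r$ for which the closed interval between $u$ and $w$ contains at most $k$ elements of $V_i^r$.

For $a\in W_i^r$, let $e_i^r(a)$ be the largest $e\ge a$ such that

1. $|V_i^r\cap[a,e]|\le k$, and
2. $e$ lies in the block of $a$ or is the last process of a block.

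The *window* of $a$ is $K_i^r(a)=W_i^r\cap[a,e_i^r(a)]$, and $e_i^r(a)$ is its *end*. Windows take the place of up-correction groups. Since $W_i^r\subseteq V_i^r$, the sets $N_i^r(u)$ have fewer than $2k$ elements. If $p\in K_i^r(a)$, then $K_i^r(a)\subseteq N_i^r(p)$.

**Up-correction.** In Step 5, server $i$ gives every $u\in W_i^1$ the *send list* $N_i^1(u)$. It gives every $p\in W_i^2$ the *receive list* $N_i^2(p)$, together with $e_i^2(w)$ for each entry $w$.

Every process $p$ reads one sealed send list and one sealed receive list, if there are any. The two may come from different servers. It sends $x_p$ to everyone on its send list. Then it tries to receive a value from everyone on its receive list. Suppose that this list came from server $i$. For every $a$ with $p\in K_i^2(a)$, process $p$ sends the root an *answer* with tag $a$. The answer holds $i$ and the sum of the values that $p$ obtained from $K_i^2(a)$, its own included.

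**The table.** In Step 5, server $j$ also sends a table to the root. The header holds the least element $a_1$ of $W_j^3\cup\{n\}$ and a valid sum for $[1,a_1)$. For every $a\in W_j^3$ there is an entry $(a,\bot)$ for the window $K_j^3(a)$. There is also an entry $(a,i)$ for the window $K_i^2(a)$ of each server $i$ whose state of level 2 was received.

The entry for a window $K$ with end $e$ holds the least element $a'>e$ of $W_j^3\cup\{n\}$ and a valid sum for $[a,a')\setminus K$. Each entry is one message with its own tag.

After all answers have been sent, the root executes the following.

```
receive one seal for a table, from any server j
(a, total) ← header of the table of j
while a < n:
    if an answer (i, σ) with tag a is received:
        (a', τ) ← entry (a, i) of the table of j
    else:
        σ ← 0;  (a', τ) ← entry (a, ⊥) of the table of j
    total ← total + σ + τ;  a ← a'
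deliver total + x₀
```

### 4.5 Properties

**Theorem 1.** *Every token for $u$ is a valid sum for $\{u\}$. Every set $V_j^r$ has at most $k^2$ elements.*

*Proof.* An address is given to only one process. Hence a value reported under an address of $u$ is $x_u$.

Let $u$ be non-failed and in a block of $Z_j$. It is sent an address by $j$, so it uses the address from some server $i$. That server has completed Step 1, so $j$ knows $Z_i$ and considers this address. None of its trees reports silence. Thus the second rule for tokens applies only to failed processes.

If $u\in W_j^1$, then for some address of $u$ none of the $k$ trees has reported to $j$. Each of them contains a failed process. Different processes have disjoint trees. So the union of all $W_j^1$ has at most $f/k\le k^2$ elements, and it contains every $V_j^r$. ∎

The servers do not agree on any of their sets. The following inclusions replace agreement.

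**Theorem 2.** *Let $r\in\{1,2\}$, and let server $j$ have received the state of level $r$ of server $i$. Then*
$$W_j^{r+1}\subseteq W_i^r\qquad\text{and}\qquad V_i^r\subseteq V_j^{r+1}.$$
*In particular, this holds for any two surviving servers.*

*Proof.* The second inclusion holds by definition. Let $u\in W_j^{r+1}$ lie in the block $B$. Server $j$ has completed Step 1, so $B\in Z_j\subseteq H_i$. If $B\notin Z_i$, its sum is in $R_i^1$ and hence in $R_j^{r+1}$, a contradiction. So $B\in Z_i$. The record $R_i^r$ has neither a token for $u$ nor the sum of $B$, because $R_j^{r+1}$ has neither. Thus $u\in W_i^r$. ∎

**Theorem 3.** *An answer $(i,\sigma)$ with tag $a$ holds a valid sum for $K_i^2(a)$. If server $j$ survives, $a\in W_j^3$, and no answer with tag $a$ is sent, then all members of $K_j^3(a)$ have failed.*

*Proof.* Let $p$ send the answer, and let $w\in K_i^2(a)\subseteq N_i^2(p)$ be non-failed. By Theorem 2, an intact server gives $w$ a send list. So $w$ reads the send list of some surviving server $i'$. Theorem 2 gives $p\in W_{i'}^1$ and $V_{i'}^1\subseteq V_i^2$. Hence $p\in N_{i'}^1(w)$, and $p$ obtains $x_w$.

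For the second claim, suppose that $p\in K_j^3(a)$ is non-failed. By Theorem 2, an intact server gives $p$ a receive list. So $p$ reads the list of some surviving server $i$. Both $a$ and $p$ lie in $W_i^2$. From $V_i^2\subseteq V_j^3$ follows $p\le e_j^3(a)\le e_i^2(a)$. Hence $p\in K_i^2(a)$, and $p$ sends an answer with tag $a$. ∎

**Theorem 4.** *Server $j$ can form every sum in its table from tokens and block sums that it holds.*

*Proof.* Consider the entry for a window $K=W\cap[a,e]$, where $W$ is $W_i^2$ or $W_j^3$. Let $X=[a,a')\setminus K$. Since $W_j^3\subseteq W$, the set $X$ contains no element of $W_j^3$. Let $B$ be a block that meets $X$. There are three cases.

1. $B\subseteq X$. Then the server holds the sum of $B$, or tokens for all its members.
2. $B$ contains $a$ or $a'$. Then $B$ meets $W_j^3$, so $B\in Z_j$ and its sum is not in $R_j^3$. Every member of $B$ outside $W_j^3$ therefore has a token.
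3. Neither holds. Then $B$ lies between $a$ and $a'$ and meets $K$. The end $e$ is beyond the block of $a$, so it is the last process of a block, and $B\subseteq[a,e]$. Thus $B\cap X=B\setminus W$. Since $B$ meets $W$, the record that defines $W$ has tokens for all of $B\setminus W$, and so has $R_j^3$.

For the header, only the first two cases occur, with $a_1$ in place of $a'$. ∎

**Theorem 5.** *For $n\ge f^5$, reduce can be implemented with latency $O(\log n+f^{1/3})$.*

*Proof.* The relay trees need $O(f^{13/3})$ processes. These are available except for finitely many pairs $(n,f)$, for which all processes send directly to the root.

The root finds a sealed table, because one server is intact. By Theorems 1, 3 and 4, `total` is always a valid sum for $[1,a)$. So the result is correct.

Let $a<a'<a''<n$ be three consecutive values of the loop variable. Suppose that $|V_j^3\cap[a,a'']|\le k$. The windows used at $a$ and $a'$ are defined by subsets of $V_j^3$, so condition 1 allows them to extend to $a''$. If $a''$ is in the block of $a$, the window of $a$ reaches $a''$, a contradiction. Otherwise it reaches the last process before the block of $a''$. Then $a'$ is in the block of $a''$, and the window of $a'$ reaches $a''$, again a contradiction. Hence any three consecutive values span more than $k$ elements of $V_j^3$. By Theorem 1 the loop runs at most $3k$ times.

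The block sums, the relay trees and the checks take $O(\log n)$ rounds. Each process spends $O(k)$ rounds on sending to relay trees, reading lists, up-correction and answers.

It remains to account for the work inside a server. Two tasks involve all its members: collecting $Z_j$, and summing each run of consecutive blocks outside $H_j$. Both are prefix computations and take $O(\log n)$ rounds. In any step the server sends and receives $O(f^{10/3})$ messages, which is $O(1)$ per member. A state has $O(f^2)$ items. Each of the $O(k^2f)$ lists and table entries depends on at most two states and the $O(f)$ sums of runs. Each is computed by $O(f^2)$ processors with their own copy of these data. That makes $O(f^{11/3})$ processors, of which every member simulates $O(1)$. The necessary operations are copying, sorting and prefix computations. With a sorting network [12] they take $\log^{O(1)}(2f)=O(k)$ rounds. ∎

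## 5 Reduce with many failures

When $f$ is close to $n$, there is no room for servers and relay trees. Their work is instead spread over many small teams.

Fix $\varepsilon\in(0,1)$ and let $f\le(1-\varepsilon)n$. Constants may depend on $\varepsilon$, and $n$ is assumed to be large. Put $\ell=\lceil\log_2n\rceil$, $\beta=\varepsilon/16$ and $\eta=2^{-3/\beta}$. In this section $k$ is the least power of two that is at least $\max(f^{1/3},C\ell)$, for a large constant $C$.

### 5.1 Teams

The non-root processes are placed at the leaves of a complete binary tree of height $\ell$. Unused leaves behave like failed processes, but do not count towards $f$. Let $I_v$ be the set of leaves below a node $v$. The node is *high* if $|I_v|>k$, and a *group* if $|I_v|=k$.

Node $v$ has a team of $s_v=k\min(|I_v|,k)$ *seats*, numbered from $0$. Each seat is hosted by a non-root process. Each seat $a$ of a high node has a linear order $\pi_a$ on $I_v$. Hosts and orders are fixed in Theorem 6.

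The $s$ seats of a team are joined by an undirected $d$-regular multigraph whose nontrivial eigenvalues are at most $\beta d/4$ in absolute value. Such graphs exist with constant $d$. The expander mixing lemma [13] states that the number $e(A,B)$ of edges from $A$ to $B$ satisfies
$$\Bigl|e(A,B)-\frac{d|A||B|}{s}\Bigr|\le\frac{\beta d}{4}\sqrt{|A||B|}.\tag{1}$$
In particular, any two sets of at least $\beta s/2$ seats are joined by an edge.

Seats work in *steps*. A step has $\Lambda=C'k\ell^4$ rounds for sending and $\Lambda$ rounds for receiving, where $C'$ is a large constant. A set is sent element by element, followed by a seal that gives the sender and the length. A process that cannot finish the work of its seats in time *resigns*. Its seats stop for good, but it continues to act for its own input.

A *flood* consists of $3\ell+1$ steps. In each of them every active seat sends its state to its neighbours and merges the sealed states it receives. A seat that hears from neighbours along fewer than $\beta d$ edges drops out for good.

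### 5.2 Description

**Phase 1.** In each group, every member sends its input to all others. Every member then sends the sum it obtained to the root, under the tag of the group. Any such message holds a valid sum for the group. If there is none, $0$ is a valid sum.

**Phase 2.** A *version* for $v$ is a pair $(L,S)$, where $L\subseteq I_v$, $|L|\le k$, and $S$ is a valid sum for $I_v\setminus L$.

Each process $u$ sends $x_u$ to the $k$ seats of its leaf. A seat takes the version $(\emptyset,x_u)$, or $(\emptyset,0)$ if nothing arrives. The inner nodes $v$ are then handled level by level.

1. For each child $w$, and each neighbour $b$ of a seat $a$ of $v$, seat $b\bmod s_w$ of $w$ sends its version to $a$.
2. The team of $v$ floods these versions. Each seat keeps one version per child.
3. A seat without a version for the child $w$ substitutes $(I_w,0)$. Each seat $a$ unites the two lists and adds the two sums. The result $(L_a,S_a)$ is its version for $v$. If $|L_a|>k$, the seat drops out instead.

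**Phase 3.** The remaining seats of all high nodes $v$ proceed in parallel.

1. They flood the lists $L_a$, merging by union, and obtain sets $V_a$. They flood the sets $V_a$ in the same way and obtain sets $V'_a$. A seat drops out as soon as its set has more than $k$ elements.
2. Each seat sets $R_a=V_a$ and performs $\lceil\ell/\eta\rceil$ iterations. In each, it *serves* the first element $u$ of $R_a$ in the order $\pi_a$, if there is one. That is, it sends $(L_a,S_a,V'_a)$ and a seal to $u$, and then removes $u$ from $R_a$. The iteration ends with a flood of the sets $R_a$, merged by intersection.
3. Every seat that is still active and has $R_a=\emptyset$ sends $S_a$ to the root, under the tag $(v,\mathrm{team})$.

**Phase 4.** For each high node $v$ above it, a process $p$ reads one sealed triple $(L,S,V')$, if there is any. It sends $x_p$ to all members of $V'$. Afterwards it tries to receive the values of the members of $L$, adds those it obtains to $S$, and sends the result to the root under the tag $(v,\mathrm{answer})$.

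**Phase 5.** The root starts at the top of the tree. At a high node $v$ it tries to receive $(v,\mathrm{team})$. If there is no such message, it visits both children. Otherwise it tries to receive $(v,\mathrm{answer})$. It uses the answer if there is one, and the team's value if not. At a group it uses the value from Phase 1. It delivers the sum of $x_0$ and all values used.

### 5.3 Properties

For a set $F$ of processes, call a node $v$ *bad* if fewer than $4\beta s_v$ of its seats are hosted outside $F$.

**Theorem 6.** *Hosts and orders can be chosen with the following properties.*

1. *Each process hosts $O(k\ell)$ seats.*
2. *For every $F$ with $|F|\le(1+\varepsilon/2)f$, the bad nodes have $O(f\ell)$ seats in total.*
3. *Let $v$ be high and $Y\subseteq X\subseteq I_v$, with $|X|\le k$ and $|Y|>(1-\eta)|X|$. Then fewer than $\beta s_v$ seats of $v$ have their first element of $X$ outside $Y$.*

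*Proof.* Choose all hosts and orders uniformly and independently. Each level has at most $2nk$ seats, so property 1 holds with probability $1-o(1)$ by the Chernoff bound.

Fix $F$. A seat is hosted outside $F$ with probability at least $\varepsilon/2$. By the Chernoff bound, $v$ is bad with probability at most $e^{-\beta s_v}$, independently of the other nodes. Markov's inequality gives
$$\Pr\Bigl[\sum_{v\text{ bad}}s_v\ge x\Bigr]\le e^{-\beta x/2}\prod_v\bigl(1+e^{-\beta s_v/2}\bigr)\le e^{1-\beta x/2},$$
since $s_v\ge C\ell$. There are at most $n^{2f}$ sets $F$. So property 2 holds with probability $1-o(1)$ for a suitable $x=O(f\ell)$.

For fixed $v,X,Y$, property 3 fails with probability at most $2^{s_v}\eta^{\beta s_v}=4^{-k^2}$. There are at most $2^{(\ell+1)(k+1)}$ such triples, and $k\ge C\ell$. ∎

**Theorem 7.** *In a team of $s$ seats the following holds.*

1. *If seats $a$ and $b$ are active at the end of a flood, a chain of received states leads from $a$ to $b$ during the flood.*
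2. *Every set of at least $4\beta s$ seats contains a* core*, that is, a set of at least $\beta s$ seats each of which has at least $\beta d$ edges into the core.*

*Proof.* 1. Let $B_0=\{a\}$, and let $B_{i+1}$ be the set of seats heard by $B_i$ in step $3\ell+1-i$. For $i\le\ell$, the members of $B_i$ complete the first $3\ell+1-i$ steps. So $e(B_i,B_{i+1})\ge\beta d|B_i|$. If $|B_{i+1}|<\beta s/2$, then (1) gives $|B_{i+1}|\ge4|B_i|$. Since $s\le4^\ell$, some $B_i$ with $i\le\ell$ has at least $\beta s/2$ seats.

The same holds for $b$, and the two sets are joined by an edge. Thus $a$ and $b$ are connected by a walk of length at most $2\ell+1$ whose seats all complete the first $2\ell+1$ steps. The state travels along this walk.

2. Repeatedly remove a seat with fewer than $\beta d$ edges into the remaining set. If the set $P$ of removed seats is not empty, then $e(P,P)<2\beta d|P|$. By (1), $|P|<3\beta s$. ∎

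**Theorem 8.** *The value that the root uses at a high node $v$ is a valid sum for $I_v$.*

*Proof.* Let $A$ be the set of seats of $v$ that complete item 1 of Phase 3. By Theorem 7, $L_a\subseteq V_b$ and $V_a\subseteq V'_b$ for all $a,b\in A$. So $U=\bigcup_{a\in A}L_a$ is initially contained in every $R_b$. An element of $U$ can leave a set $R_b$ only after some seat has served it. The root has received a team message, so all of $U$ has been served.

Suppose that $p$ sends an answer, using the triple of seat $a$. Then $p\in V_a$. Every non-failed $u\in L_a$ reads the triple of some $b\in A$. It sends $x_u$ to $p$, because $p\in V'_b$. Hence the answer is valid.

If no answer is sent, all members of $U$ have failed. Then every $S_a$ with $a\in A$ is valid for $I_v$. ∎

For the latency, fix the end of any step, and let $F$ be the set of processes that have failed or resigned by then. Let $D_v$ be the union of the sets $I_w$ over all bad nodes $w$ in the subtree of $v$, including $v$. Call $v$ *easy* if $|D_v|\le k$. For each node that is not bad, fix a core hosted outside $F$.

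**Theorem 9.** *Up to that moment, every set of leaves sent or kept by a seat of $v$ is contained in $D_v$. If $v$ is easy and not bad, no seat of its core has dropped out.*

*Proof.* The proof is by induction on the height. At a leaf all lists are empty and no seat drops out. For a bad node there is nothing to show.

Let $v$ be an inner node that is not bad. Its core stays active during the flood of Phase 2, because its members hear each other. The lists received from a child $w$ lie in $D_w\subseteq D_v$. It remains to consider the substitute $(I_w,0)$.

- If $w$ is bad, then $I_w\subseteq D_v$.
- If $w$ is easy and not bad, its core holds versions. At least $\beta s_v$ seats of $v$ are mapped into this core modulo $s_w$. One of them is adjacent to the core of $v$, so a core seat of $v$ gets a version for $w$. By Theorem 7, so does every seat that completes the flood. The substitute is not used.
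- If $w$ is not easy, then $|I_w|>k$, and a seat that uses the substitute drops out.

Hence all versions for $v$ have their lists in $D_v$. The sets of Phase 3 are subsets of unions of these lists. If $v$ is easy, so are its children. Then the third case does not occur, no set exceeds $k$ elements, and the core stays active. ∎

**Theorem 10.** *For fixed $\varepsilon>0$ and $f\le(1-\varepsilon)n$, reduce can be implemented deterministically with latency $O(\log n+f^{1/3}\log^7f)$.*

*Proof.* The nodes whose values the root uses partition the leaves. So the result is correct by Theorem 8.

*Few processes resign.* Suppose that at most $\varepsilon f/2$ have resigned so far. By Theorem 6, the bad nodes that are not high cover $O(f\ell/k)$ leaves, and there are $O(f\ell/k^2)$ bad high nodes. Summing level by level gives
$$\sum_v\min(|D_v|,k)=O(f\ell^2/k).\tag{2}$$
By Theorem 9, a seat of $v$ needs $O(1+\min(|D_v|,k))$ operations in the next step. The constant terms amount to $O(k\ell)$ per process. As $s_v\le k^2$, the other terms amount to $O(fk\ell^2)$ over all processes. Hence $O(fk\ell^2/\Lambda)$ processes resign in this step. There are $O(\ell^2)$ steps. For large $C'$, induction over the steps shows that at most $\varepsilon f/2$ processes ever resign. So (2) also holds at the end, and the terms bad, easy and core now refer to that moment.

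*The root does not descend below an easy high node $v$.* Such a node is not bad, since $|I_v|>k$. So its core $Q$ stays active. Let $X_t$ be the union of the sets $R_a$, $a\in Q$, at the start of iteration $t$. Then $|X_1|\le|D_v|\le k$.

Let $a\in Q$. By Theorem 7, $X_{t+1}$ is contained in the set $R_a\subseteq X_t$ with which $a$ starts iteration $t$, and omits the element that $a$ serves. If the first element of $X_t$ in the order $\pi_a$ were in $X_{t+1}$, it would be the first element of $R_a$, and $a$ would have served it. So it lies outside $X_{t+1}$ for all $a\in Q$. Theorem 6 now gives $|X_{t+1}|\le(1-\eta)|X_t|$. Thus the core ends with empty sets and sends a team message.

By (2), only $O(f\ell^2/k^2)=O(k\ell^2)$ nodes are not easy. This bounds the duration of Phase 5. Phases 1 and 4 take $O(k\ell)$ rounds, and Phases 2 and 3 take $O(\ell^2\Lambda)=O(k\ell^6)$ rounds. The total is $O(f^{1/3}\log^7n)$. If $n<f^5$, this is $O(f^{1/3}\log^7f)$. Otherwise Theorem 5 applies. ∎

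## 6 Lower bounds

In this section the reduction function is addition of integers. The algorithm is deterministic and has latency $T$. Messages may be arbitrarily large, and the communication may depend on the inputs. Only the first $T$ rounds of a run are considered.

**Definition.** A process is *hidden* in a run if neither it nor the root fails, and no causal chain of received messages leads from it to the root. The root itself is never hidden.

**Theorem 11.** *For a correct algorithm there is an input for which no run with at most $f$ failures has a hidden process.*

*Proof.* Otherwise choose such a run and a hidden process $p$ for each input in $\{1,\dots,M\}^n$. The *pattern* of the run consists of $p$ and, for each process and round, the sender and sending round of the message received, if any. The number of patterns has a bound $c$ that does not depend on $M$.

For $M>c2^n$, some pattern is shared by more than $2^n$ inputs that differ only in $x_p$. The root has the same view in all these runs, and delivers the same result $y$. But $y-x_p$ has to be one of at most $2^{n-1}$ subset sums of the other inputs. ∎

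**Theorem 12.** *Every correct algorithm has $T\ge\log_2n$ and $T>(f/20)^{1/3}$. For $f\ge n-2$ the optimal latency is $\Theta(\sqrt n)$.*

*Proof.* After $t$ rounds, at most $2^t$ processes have a chain to any given process, counting that process. Theorem 11 therefore gives $2^T\ge n$.

Suppose that $20T^3\le f$. Fix any input and a set $P$ of $10T^2$ non-root processes. Call the other non-root processes *outsiders*. First a fictitious run is constructed, in which all members of $P$ start as *candidates*. In every round, the following happens after the sends.

1. Every outsider addressed by a candidate fails.
2. Every message between two members of $P$ is discarded and recorded as an arc.
3. Every candidate with more than $2T$ incoming arcs is *erased*. It stops, and its unread messages to the root are removed.
4. The receives are executed. If the root receives a message from a candidate $q$, then $q$ is *retired* and fails. All candidates joined to $q$ by an arc, in either direction, are erased.

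There are at most $|P|T$ arcs, so rule 3 erases fewer than $|P|/2$ candidates. Rule 4 removes at most $3T+1$ candidates per round, and at most $4T^2$ in total. Hence some candidate $p$ remains.

Now define a real run. Outsiders and retired processes fail at the same moments as before. Process $p$ does not fail. All other members of $P$ fail at the start. There are at most $|P|+|P|T\le20T^3\le f$ failures.

By induction over the rounds, every receive of the real run returns what it returned in the fictitious run.

- No outsider executes a receive after being addressed from $P$.
- Consider an arc between two processes, each of which is $p$ or retired. It was recorded after the earlier of the two retired, since otherwise the other would have been erased. So its message goes to a failed process.
- The unread messages at the root are a subset of those in the fictitious run. This subset contains the message that was returned there, if any.

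No message of $p$ is ever received, so $p$ is hidden. Since the input was arbitrary, this contradicts Theorem 11.

If $f\ge n-2$ and $10T^2\le n-1$, let $P$ consist of all non-root processes. The same construction hides a process with at most $n-2$ failures. Thus $T=\Omega(\sqrt n)$. Conversely, Phase 1 of Section 5.2 with groups of about $\sqrt n$ processes, followed by one receive per group at the root, takes $O(\sqrt n)$ rounds. ∎

The algorithms of this paper use receives that accept any sender, and they leave messages unread. The last theorem shows that latency $o(f)$ requires both.

**Theorem 13.** *Consider a correct algorithm.*

1. *If $f\le n-2$ and every receive of the root names one sender, then $T>f$.*
2. *In some run at least $f-2T$ messages are sent to the root. At most $T$ of them are received.*

*Proof.* 1. Suppose that $T\le f$. Consider the senders that the root names when all its receives return nothing, and let them fail at the start. Some other process is then hidden, whatever the input.

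2. Suppose not, and construct two runs side by side, for any input. A process addressed by the root in either run fails in both, before its next receive. A process that is about to send to the root fails just after the send in the first run, and just before it in the second. The live non-root processes cannot tell the runs apart.

The number of these senders stays below $f-2T$, since otherwise a prefix of the first run would contradict the assumption. So fewer than $f\le n-1$ processes fail. In the second run the root receives nothing, and some process is hidden.

In both parts this contradicts Theorem 11. ∎

## References

[1] M. Küttler and H. Härtig. Fault-tolerant Reduce and Allreduce operations based on correction. arXiv:2602.22445, 2026.

[2] T. Hoefler, A. Barak, A. Shiloh and Z. Drezner. Corrected gossip algorithms for fast reliable broadcast on unreliable systems. IPDPS, 2017.

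[3] M. Küttler et al. Corrected trees for reliable group communication. PPoPP, 2019.

[4] B. S. Chlebus, D. R. Kowalski and J. Olkowski. Deterministic fault-tolerant distributed computing in linear time and communication. arXiv:2305.11644, 2023.

[5] M. T. Hajiaghayi, D. R. Kowalski and J. Olkowski. Improved communication complexity of fault-tolerant consensus. STOC, 2022. arXiv:2203.12912.

[6] B. Chen, H. Yu, Y. Zhao and P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. PODC, 2012.

[7] G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. J. ACM 34, 1987.

[8] E. Upfal. Tolerating a linear number of faults in networks of bounded degree. Information and Computation 115, 1994.

[9] B. S. Chlebus, D. R. Kowalski and M. Strojnowski. Fast scalable deterministic consensus for crash failures. PODC, 2009.

[10] R. J. Anderson and H. Woll. Algorithms for the certified Write-All problem. SIAM J. Computing 26, 1997.

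[11] C. Georgiou, D. R. Kowalski and A. A. Shvartsman. Efficient gossip and robust distributed computation. Theoretical Computer Science 347, 2005.

[12] K. E. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.

[13] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. Bulletin of the AMS 43, 2006.
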